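# Two-Step AKM: Lower Bounds for Decompositions of Pre-Adjusted Wages

Claude

*Autonomous unpublished manuscript*

**Abstract.** AKM decompositions are often computed in two steps: wages are adjusted for covariates, and a bias-corrected decomposition is run on the adjusted wages. Del Prato, Korobka and Zacchia (2026) use a joint regression instead, because the first step leaves a higher-order bias. I ask whether a better first step could remove that bias. Under Gaussian errors, I derive lower bounds for every first step that is invariant to the fixed effects, however nonlinear. The bounds apply to the sum of the errors in the variance component and in its noise correction. For control functions in an ellipsoid, on any design that meets root-$n$ identification conditions, I find the minimax error with its constant whenever it is of larger order than $n^{-1/2}$. A ridge regression attains it. For Hölder smoothness $s<d$ and $d$ well-spread covariates that load on the component, the error is at least of order $n^{-s/(s+d)}$. On an explicit network where wages are adjusted by a function of firm inputs, this error falls entirely on the leave-out estimate of firm variance, while the joint estimator is root-$n$ consistent. Two-step estimation therefore cannot in general be root-$n$ consistent below $s=d$.

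*JEL codes:* C14, C23, C55, J31

## 1. Introduction

Can wages be adjusted for observed characteristics first and decomposed afterwards? Much applied work on the model of Abowd, Kramarz and Margolis (1999) proceeds in that order. The researcher estimates a wage schedule, subtracts it, and passes the result to a routine that corrects for noise in the worker and firm effects. The routine never sees the covariates, so any estimator of the schedule can be used.

Del Prato, Korobka and Zacchia (2026), hereafter DKZ, decline this convenience. Citing Kline (2024), they note that first-step error causes a higher-order bias, and they place a growing series basis inside the leave-out regression. Their theory assumes that the schedule has $s>d$ derivatives in $d$ continuous covariates, and it does not cover machine-learning estimators of the schedule. A natural way to extend it would be to return to two steps and choose the first one well. This paper determines how far that route can go.

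The first result concerns control functions in an ellipsoid, such as a Sobolev ball. It covers every first step that is invariant to the fixed effects, including within estimators with arbitrary penalties and data-driven tuning. The loss is the sum of the errors in the two numbers that the second step reports: the corrected component and the size of the correction. Assume Gaussian errors and a design on which the component is identified at the root-$n$ rate. Theorem 1 shows that, whenever the value of an explicit convex program is of larger order than $n^{-1/2}$, it is asymptotically the minimax loss. A ridge regression attains it, so nonlinear learning does not improve even the constant.

The second result concerns smoothness. Theorem 2 shows that the loss is at least of order $n^{-s/(s+d)}$ over a Hölder ball with $s<d$. It applies to the variance of the combined worker and firm effects on every network, provided the panel is short and the covariates are spread out. A series first step attains this order under standard leverage and collinearity conditions. Up to the boundary case $s=d$, the condition that DKZ impose on the joint estimator is thus the exact price of the two-step alternative.

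The third result is an example that needs no qualification about the correction. Inputs vary at the firm level, the first step returns a function of those inputs, and the second step is the estimator of Kline, Saggio and Sølvsten (2020), hereafter KSS. Theorem 3 shows that the firm variance itself carries the whole error, although the joint estimator is root-$n$ consistent. For suitable firm sizes, invariance can also be dropped if the adjusted wages must serve for linear contrasts of firm effects too.

One mechanism drives all three results. A variance component responds linearly to first-step bias, because fixed effects may be correlated with the unfitted part of the schedule. It responds quadratically to first-step noise. Avoiding the first response requires an undersmoothed schedule, and avoiding the second requires an accurate one. Below $s=d$, no single schedule does both.

*Roadmap.* Section 2 defines two-step estimators and discusses earlier work. Section 3 treats series first steps. Sections 4 and 5 state the lower bounds, and Section 6 concludes. All proofs are in the appendix.

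## 2. Setup

### 2.1. Model and parameter of interest

Stack the model of DKZ as
$$y=X\beta+f+e,\qquad f=(f(z_1),\dots,f(z_n))'.$$
The fixed-effect matrix $X\in\mathbb R^{n\times p}$ has full column rank. Both $X$ and the covariates $z_i\in[0,1]^d$ are nonrandom. The errors are independent, with mean zero and variances $\sigma_i^2$. The target is $\theta=\beta'A\beta$ for a known $A\succeq0$. Define
$$P=X(X'X)^{-1}X',\qquad M=I-P,\qquad B=X(X'X)^{-1}A(X'X)^{-1}X'.$$
These matrices involve the fixed effects only, and they satisfy $X'BX=A$ and $B^{1/2}M=0$.

I write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c$ and $C$ do not depend on $n$. The lower bounds use standard normal errors, so they carry over to any error class containing that case.

### 2.2. Two-step estimators

A *first step* is a measurable rule that returns a vector $\hat f\in\mathbb R^n$. It may use the design, the target, the function class and independent randomization. It is *invariant* if it depends on $y$ only through $My$. Equivalently, changing the fixed effects does not change the estimated schedule. Least squares with any penalty on $f$ and unpenalized fixed effects is invariant. So is any learner trained on the wage changes of job stayers.

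The second step uses the adjusted wages $\tilde y=y-\hat f$ and reports
$$\tilde\theta=\tilde y'B\tilde y-\hat c.$$
The first term is the plug-in estimate, and $\hat c$ estimates its noise bias $\sum_iB_{ii}\sigma_i^2$. The leave-out correction of KSS and the homoskedastic correction of Andrews et al. (2008) are
$$\hat c_{\rm LO}=\tilde y'\Lambda M\tilde y,\quad \Lambda=\operatorname{diag}(B_{ii}/M_{ii}),\qquad
\hat c_{\rm HO}=\tilde\sigma^2\operatorname{tr}B,\quad \tilde\sigma^2=\frac{\|M\tilde y\|^2}{n-p}.$$

Define the *excess* created by the first step as
$$\Delta:=\tilde y'B\tilde y-\theta-\sum_iB_{ii}\sigma_i^2
=(\tilde\theta-\theta)+\Big(\hat c-\sum_iB_{ii}\sigma_i^2\Big).\tag{1}$$
It does not depend on the choice of $\hat c$. A large positive excess means that the second step overstates either the component or the noise bias.

**Remark 1.** Suppose that $e\sim N(0,I)$, $\operatorname{tr}B=O(1)$ and $n-p\ge cn$, and that the second step uses $\hat c_{\rm HO}$. (This equals $\hat c_{\rm LO}$ when $B_{ii}/M_{ii}$ is constant.) The last term of (1) is then $(\tilde\sigma^2-1)\operatorname{tr}B$, so either the component or the residual variance is overstated. If the first step fits the sample at least as well as the true schedule, meaning $\|M\tilde y\|\le\|Me\|$, then $\tilde\theta-\theta\ge\Delta-O_p(n^{-1/2})$.

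Some such qualification is unavoidable on general designs. By distorting $M\hat f$, a first step can give $\hat c_{\rm HO}$ any nonnegative value without changing the plug-in estimate. Theorem 3 gives a design where the correction cannot be manipulated.

### 2.3. Why existing results do not settle the question

*Many-covariate bias.* Kline (2024) identifies the two-step bias in the AKM setting. Cattaneo, Jansson and Ma (2019) show that a least-squares first step biases generic two-step estimators once it has of order $\sqrt n$ terms. Newey and Robins (2018) and McGrath and Mukherjee (2022) study how sample splitting and tuning affect such biases. These results concern particular first steps. KSS, DKZ and Kolesár et al. (2026) avoid the problem by correcting with the full design.

*Bias–variance trade-offs.* Bickel and Ritov (2003) ask when one nonparametric estimate can be plugged into many functionals. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove that small bias forces large variance. The latter's inequality for integrated bias and variance in the white noise model is the closest antecedent, and it suggests the exponent $s/(s+d)$. The bounds here hold in probability and on fixed-effect designs, and Theorem 1 has the exact constant. Its proof borrows the least favorable Gaussian prior from Pinsker (1980), whose shrinkage weights reappear in Corollary 1. The new element is a prior that ties the fixed effects to the bias of the optimal first step.

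*Structure-agnostic bounds.* Balakrishnan, Kennedy and Wasserman (2023) take the first step as given and optimize over what is done with it. I fix the form of the second step and optimize over the first.

## 3. Finite-sample properties of series first steps

Let $Z\in\mathbb R^{n\times k}$ hold the basis functions. The series first step is $\hat f=Hy$, where $H=Z(Z'MZ)^{-1}Z'M$. Let $M_W$ be the annihilator of $W=(X,Z)$, and let $\hat\theta$ be the joint leave-out estimator of DKZ. The following elementary bounds serve as benchmarks.

**Lemma 1.** *Suppose that:*

- *$\mathbf 1\in\operatorname{col}(X)$, $B\mathbf 1=0$, $\|B\|\le C/n$ and $\min_iM_{W,ii}\ge c$;*
- *$\|g\|\le C\|Mg\|$ for all $g\in\operatorname{col}(Z)$;*
- *$\max_i\mathbb Ee_i^4\le C$ and $\|X\beta\|^2+\|f\|^2\le Cn$.*

*Let $a_k=n^{-1/2}\operatorname{dist}(f,\operatorname{col}(\mathbf 1,Z))$, and let $\tilde\theta$ use $\hat c_{\rm LO}$. Then both estimators have variance $O(1/n)$, and*
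$$\mathbb E\tilde\theta-\theta=O(a_k+k/n),\qquad \mathbb E\hat\theta-\theta=O(a_k).$$
*If $a_k=0$ and $\sigma_i^2=\sigma^2$, then*
$$\mathbb E\tilde\theta-\theta=\sigma^2\operatorname{tr}[(Z'MZ)^{-1}Z'BZ]+\sigma^2\operatorname{tr}[\Lambda(M-M_W)],\tag{2}$$
*and both terms are nonnegative.*

When $a_k\lesssim k^{-s/d}$, the choice $k\asymp n^{d/(s+d)}$ gives a two-step bias of order at most $n^{-s/(s+d)}$. This is $O(n^{-1/2})$ when $s\ge d$ and $o(n^{-1/2})$ when $s>d$. The critical number of terms is of order $\sqrt n$. That scale is reached in practice: the richest specification of DKZ has $k=3{,}004$ and $\sqrt n\approx3{,}072$.

## 4. The minimax excess over an ellipsoid

Let $\Phi$ be any matrix with $n$ rows, fix $\tau>0$, and set
$$\Theta=\{(\beta,f):\ \beta'A\beta\le\tau^2,\ f=\Phi\xi,\ \|\xi\|\le1\},\qquad L=B^{1/2}\Phi,\qquad N=M\Phi.$$
The unit ball of any reproducing kernel Hilbert space has this form at the sample points. The matrix $L$ measures how the schedule contaminates the component. The matrix $N$ measures how much of the schedule is visible after the fixed effects are removed.

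**Assumption 1.** *The errors are standard normal. With $\rho=Cn^{-1/2}$,*
$$\|B\|\le\rho^2,\qquad \|L\|\le C,\qquad L'L\preceq\rho^2(N'N+I).$$

The first condition requires the network to be well connected for the target. The last says that a schedule which is hard to detect has little effect on the component. No two of these matrices need commute.

Define
$$R_n:=\min_S\Big\{2\tau\|L-SN\|+\|L-SN\|^2+\|S\|_F^2\Big\},\tag{3}$$
where $S$ ranges over $n\times n$ matrices. For a linear first step, the three terms are the covariance of its bias with the fixed effects, its squared bias, and its variance.

**Theorem 1.** *Suppose that Assumption 1 holds and $\sqrt nR_n\to\infty$.*

*(i) For every $\eta>0$,*
$$\inf_{\hat f\text{ invariant}}\ \sup_{\Theta}\ \mathbb P\{\Delta\ge(1-\eta)R_n\}\to1.$$

*(ii) A generalized ridge regression with unpenalized fixed effects satisfies $\sup_\Theta\mathbb E|\Delta|\le R_n+O(n^{-1/2})$.*

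*(iii) There is an estimator $\check\theta$, whose correction includes the first-step variance, with $\sup_\Theta\mathbb E|\check\theta-\theta|=O(n^{-1/2})$.*

By (i) and (ii), the minimax value of $\mathbb E|\Delta|$ over invariant first steps is $(1+o(1))R_n$. By (iii), this loss does not reflect a lack of information in the data.

The program can be evaluated when the between and within variation of the schedule are comparable. Let $d_1\ge d_2\ge\cdots$ be the singular values of $L$, padded with zeros.

**Corollary 1.** *Suppose that Assumption 1 holds and $v_-N'N\preceq nL'L\preceq v_+N'N$ for constants $0<v_-\le v_+$. Then $R_n$ lies between the values at $v=v_-$ and $v=v_+$ of*
$$\min_{b\ge0}\Big\{2\tau b+b^2+\frac vn\sum_{j:d_j>0}(1-b/d_j)_+^2\Big\},\tag{4}$$
*and $R_n\asymp\min_{k\ge0}(d_{k+1}+k/n)$.*

*Suppose further that $v_-=v_+=v$ and that the nonzero singular values are $d_j=Dj^{-\alpha}$ for $j\le q$. Here $D>0$ and $0<\alpha<1$ are fixed, and $q/n^{1/(1+\alpha)}\to\infty$. Then*
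$$R_n\sim\frac{1+\alpha}{\alpha}\,(2\alpha\tau D)^{\frac1{1+\alpha}}\left(\frac{2\alpha^2v}{(1+\alpha)(1+2\alpha)\,n}\right)^{\frac\alpha{1+\alpha}}.$$

On these designs, a root-$n$ excess is attainable exactly when $O(\sqrt n)$ terms approximate the class to accuracy $O(n^{-1/2})$. For polynomial decay this means $\alpha\ge1$. The exponent $\alpha$ plays the role of $\alpha_f$ in DKZ, who assume $\alpha_f>1$.

## 5. The smoothness threshold

### 5.1. General networks

Let $\mathcal H(s)$ be the unit Hölder ball of order $s$ on $[0,1]^d$. Fix a smooth function $\varphi$ with $0\le\varphi\le1$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For $k$ a power of $2^d$, split the unit cube into $k$ equal cubes and place a rescaled copy of $\varphi$ on each. Write $\varphi_1,\dots,\varphi_k$ for these functions and also for their vectors of sample values.

**Assumption 2.** *The errors are standard normal, and*
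$$\|B\|\le C/n,\qquad \max_l\|\varphi_l\|^2\le Cn/k,\qquad \sum_{l=1}^k\varphi_l'B\varphi_l\ge c.$$

**Example 1 (Any short panel).** Let $\theta$ be the sample variance of $x_i'\beta$, the combined worker and firm effect. Suppose that each worker is observed at most $T$ times, with $T$ fixed. Suppose also that each cube contains $O(n/k)$ observations, and that a fixed fraction of the observations lie where some $\varphi_l$ equals one. Then the design conditions of Assumption 2 hold for large $k$, whatever the mobility network.

**Theorem 2.** *Let $s<d$. Suppose that Assumption 2 holds with $k\le n^{d/(s+d)}$ and $k/\sqrt n\to\infty$. There is a constant $c_1>0$ such that, for large $n$, every invariant first step satisfies*
$$\mathbb P\{\Delta\ge c_1k/n\}\ge0.9$$
*at some $f\in\mathcal H(s)$ and some $\beta$ with $\|X\beta\|^2\le Cn$.*

With $k\asymp n^{d/(s+d)}$, the bound has order $n^{-s/(s+d)}$, which is the rate in Section 3.

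### 5.2. Firm variance with the leave-out correction

**Example 2 (Firm-level inputs).** There is a reference firm $0$ with inputs $z_0=0$ and effect $\psi_0=0$. There are $J$ other firms, where $J$ is a power of $2^d$. Their input levels $z_1,\dots,z_J$ are the centers of $J$ equal cubes. Each firm $j\ge1$ has two kinds of workers:

- $m$ movers, each observed once at firm $0$ and once at firm $j$ with inputs $z_j$;
- $m'$ stayers, each observed twice at firm $j$, once with inputs $z_j$ and once with inputs $z_0$.

Take $m'\ge2$ and $m=\nu m'$ for a fixed integer $\nu\ge1$, so that $n=2J(m+m')$. The target $\theta$ is the employment-weighted variance of firm effects. The errors are standard normal, and the parameters range over $f\in\mathcal H(s)$ and $\max_i|x_i'\beta|\le1$. Write $\tilde\psi$ for the least-squares firm effects computed from $\tilde y$.

**Theorem 3.** *In Example 2, let $s<d$ and $J/\sqrt n\to\infty$, and put*
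$$r_n=\min\{J/n,\ n^{-s/(s+d)}\}.$$
*Consider first steps that return a function of the inputs, followed by the correction $\hat c_{\rm LO}$. There is a constant $c_1>0$ such that the following hold for large $n$.*

*(i) Every invariant first step has $\mathbb P\{\tilde\theta-\theta\ge c_1r_n\}\ge0.9$ at some parameter value.*

*(ii) A series first step has $\sup\mathbb E|\tilde\theta-\theta|=O(r_n)$. The joint estimator, with indicators of $z_1,\dots,z_J$ as its basis, has $\sup\mathbb E|\hat\theta-\theta|=O(n^{-1/2})$.*

*(iii) Suppose also that $J\le n^{d/(s+d)}$ and $\nu\ge1000$. For every first step, invariant or not, there are a parameter value and a vector $h\in\{-1,1\}^J$ such that*
$$\mathbb P\Big\{\max\big(|\tilde\theta-\theta|,\ J^{-1}|h'(\tilde\psi-\psi)|\big)\ge c_1r_n\Big\}\ge0.8.$$

Part (iii) describes a data provider who releases one adjusted wage for later use. However the schedule is estimated, it cannot deliver root-$n$ accuracy for both the firm variance and every contrast between two groups of firms. The joint regression does both, since it estimates each $h'\psi/J$ without bias and with variance $(2/m+2/m')/J=O(1/n)$.

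## 6. Conclusions

The bias that DKZ avoid by joint estimation is not specific to least squares. For rough schedules, every invariant first step creates an excess of larger order than the sampling error on the designs studied here. The dividing line is $s=d$. Above it, a series first step with $o(\sqrt n)$ terms makes the bias negligible. Below it, the correction has to account for how the schedule was estimated.

The bounds do not rule out machine learning in wage decompositions. They rule out relying on the learner alone while the second step removes only the usual noise bias. On general designs they concern the sum in (1), and Remark 1 and Theorem 3 give cases where the component itself bears the error. The exact constant is established only for ellipsoids and Gaussian errors.

## Appendix A. Proofs

I begin with two facts used in the lower bounds and then take the results in order. For a vector $w$, let $w^\circ=w/\|w\|$, with $0^\circ=0$. Minimizing over the length of $w$ gives, for every vector $\zeta$,
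$$\|\zeta-w\|^2\ge\|\zeta\|^2-(\zeta'w^\circ)^2.\tag{A1}$$

**Lemma 2.** *Let $g_1,\dots,g_k$ be orthogonal vectors and let $\varepsilon$ be uniform on $\{-1,1\}^k$. Let $U$ equal $\delta\sum_l\varepsilon_lg_l$ plus independent standard normal noise. If $w\in\mathbb R^k$ is a function of $U$ and independent randomization, with $\|w\|\le1$, then*
$$\mathbb E(\varepsilon'w)^2\le1+\delta^2\sum_l\|g_l\|^2.$$

*Proof.* Given $U$, the signs are independent with means $\pi_l=\tanh(\delta g_l'U)$. The conditional second moment of $\varepsilon'w$ is therefore at most $\|w\|^2+(\pi'w)^2\le1+\|\pi\|^2$. Put $\mu=\delta\|g_l\|$ and let $G$ be standard normal. Then
$$\mathbb E\pi_l^2=\mathbb E\,\varepsilon_l\pi_l=\mathbb E\tanh(\mu^2+\mu G)\le\mu^2,$$
because $\tanh$ is odd and 1-Lipschitz. $\square$

### Proof of Lemma 1

The matrix $MH$ is an orthogonal projection, so $\|Hy\|\le C\|MHy\|\le C\|y\|$. Put $B_W=(I-H)'B(I-H)$ and $\Lambda_W=\operatorname{diag}(B_{W,ii}/M_{W,ii})$. Then $\tilde\theta=y'Q_1y$ and $\hat\theta=y'Q_2y$, where
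$$Q_1=(I-H)'(B-\Lambda M)(I-H),\qquad Q_2=B_W-\Lambda_WM_W.$$
Since $M_{ii}\ge M_{W,ii}\ge c$, both matrices have norm $O(1/n)$. With bounded fourth moments, each variance is $O(\|Q_j\|^2\|\mathbb Ey\|^2+\|Q_j\|_F^2)=O(1/n)$.

Write $\mathbb Ey=\mu+r$, where $\mu-X\beta\in\operatorname{col}(\mathbf 1,Z)$ and $\|r\|=\sqrt n\,a_k$. The vector $(I-H)\mu$ equals $X\beta$ plus a multiple of $\mathbf 1$, so $\mu'Q_1\mu=\mu'Q_2\mu=\theta$. Adding $r$ changes either form by $O(a_k)$.

The remaining bias is $\sum_iQ_{j,ii}\sigma_i^2$. It vanishes for $Q_2$, which has zero diagonal. The matrix $Q_1$ differs from the zero-diagonal matrix $B-\Lambda M$ by a matrix of rank at most $2k$ and norm $O(1/n)$. Its contribution is therefore $O(k/n)$.

For (2), the covariance of $\tilde y$ is $\sigma^2(I-H)(I-H)'$. Now use $HB=0$, $HH'=Z(Z'MZ)^{-1}Z'$, $M(I-H)(I-H)'=M_W$ and $\operatorname{tr}B=\operatorname{tr}(\Lambda M)$. $\square$

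### Proof of Theorem 1

*Linear first steps.* Suppose that $B^{1/2}\hat f=Sy$, where $S=SM$ and $\|S\|\le2\rho$. Put
$$E=L-SN,\qquad Q=B^{1/2}-S,\qquad a=B^{1/2}X\beta.$$
Then $\|a\|^2=\theta$ and $B^{1/2}\tilde y=a+E\xi+Qe$. Also $\|Q\|\le3\rho$, and $\|Q\|_F^2=\operatorname{tr}B+\|S\|_F^2$ because $B^{1/2}M=0$. Hence
$$\mathbb E\Delta=2a'E\xi+\|E\xi\|^2+\|S\|_F^2,\qquad
\operatorname{var}\Delta\le4\|Q\|^2\|a+E\xi\|^2+2n\|Q\|^4.\tag{A2}$$

For (iii), take $\hat f=\Phi(N'N+I)^{-1}N'y$. Then $S=L(N'N+I)^{-1}N'$ and $E=L(N'N+I)^{-1}$, and both have norm at most $\rho$ by Assumption 1. By (A2), the estimator $\check\theta=\tilde y'B\tilde y-\operatorname{tr}B-\|S\|_F^2$ has error $O(\rho)$ in mean absolute value.

*Optimality conditions.* From now on, let $(S,b)$ minimize
$$2\tau b+b^2+\|S\|_F^2\quad\text{subject to}\quad\|L-SN\|\le b,\quad b\ge2\rho.$$
Call the minimum $R$, and set $E=L-SN$. Comparison with (3) gives
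$$R_n\le R\le R_n+4\tau\rho+4\rho^2.$$
Taking $S=0$ in (3) shows that $R_n=O(1)$, so $b=O(1)$.

The program is convex and strictly feasible. Let $2\lambda\ge0$ be the multiplier of its first constraint. Stationarity in $b$ gives
$$\lambda\le\tau+b,\quad\text{with equality if }b>2\rho.\tag{A3}$$
If $\lambda=0$, then $b=2\rho$ and $S=0$, so $R=O(\rho)$. This is excluded for large $n$. Thus $\lambda>0$ and $\|E\|=b$.

The subgradients of the operator norm at $E$ are the matrices $E\Gamma/b$ with
$$\Gamma\succeq0,\qquad\operatorname{tr}\Gamma=1,\qquad E'E\,\Gamma=b^2\Gamma,$$
and each has nuclear norm one (Watson 1992). Stationarity in $S$ therefore gives, for one such $\Gamma$,
$$S=\kappa E\Gamma N',\qquad\kappa=\lambda/b.\tag{A4}$$
In particular, $S=SM$. In the trace inner product,
$$\|S\|_F^2=\lambda\langle SN,E\Gamma/b\rangle=\lambda\big(\langle L,E\Gamma/b\rangle-b\big)\le C\lambda.$$
If $b=2\rho$, this gives $C\lambda\ge R_n-O(\rho)$. If $b>2\rho$, then $\lambda\ge\tau$ by (A3). Together these imply
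$$\lambda/\rho\to\infty.\tag{A5}$$

*The matrix $\Gamma$ has small norm.* Put
$$t=\|\Gamma\|,\qquad K=\Gamma^{1/2}N'N\Gamma^{1/2},\qquad T_0=\Gamma^{1/2}(I+\kappa K)^{-1}.$$
By (A4), $L=E(I+\kappa\Gamma N'N)$, so $E\Gamma^{1/2}=LT_0$. We have $\|T_0\|^2\le t$ and
$$\|NT_0\|^2\le\sup_{x\ge0}\frac{x}{(1+\kappa x)^2}=\frac1{4\kappa}.$$
Assumption 1 now yields
$$b^2t=\|E\Gamma^{1/2}\|^2\le\rho^2\Big(\frac1{4\kappa}+t\Big).$$
Since $b\ge2\rho$, it follows, using (A5), that
$$\kappa t\le\frac{\rho^2}{3b^2}\le\frac1{12},\qquad t\le\frac{\rho}{6\lambda}\to0.\tag{A6}$$

*Part (ii).* We have $S=LT_1$, where $T_1=\kappa T_0\Gamma^{1/2}N'$. The first step $\hat f=\Phi T_1y$ is the ridge regression of $y$ on $\Phi\Gamma^{1/2}$ with penalty $1/\kappa$ and with $X$ unpenalized. It satisfies $B^{1/2}\hat f=Sy$.

Since $\|NT_1\|\le1$ and $\|T_1\|^2\le\kappa t/4$, Assumption 1 gives $\|S\|\le2\rho$. By (A2), $|\mathbb E\Delta|\le R$ and $\operatorname{var}\Delta=O(1/n)$ on $\Theta$. This proves (ii).

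*A least favorable prior.* Draw $\xi\sim N(0,\Gamma)$, set $f=\Phi\xi$, and choose $\beta$, linear in $\xi$, so that
$$a=B^{1/2}X\beta=(\kappa-1)E\xi.$$
This is possible because the range of $E=L(I-T_1N)$ lies in that of $B^{1/2}$, which is also the range of $B^{1/2}X$.

Almost surely $\|E\xi\|=b\|\xi\|$. By (A3), $\lambda-b$ either equals $\tau$ or lies in $[-2\rho,\tau]$. So, for large $n$,
$$\theta=(\lambda-b)^2\|\xi\|^2\le\tau^2\|\xi\|^2.\tag{A7}$$
The variable $\|\xi\|^2$ has mean one and variance at most $2t$. By (A6), it converges to one in probability.

Let $\zeta=B^{1/2}y-Sy=\kappa E\xi+Qe$. Under the prior, $\zeta$ and $My=N\xi+Me$ are jointly Gaussian with mean zero. By (A4), their covariance is
$$\kappa E\Gamma N'+QM=S-S=0.$$
They are therefore independent.

The excess of the ridge first step is $\Delta_0=\|\zeta\|^2-\theta-\operatorname{tr}B$. Applying (A2) conditionally on $\xi$ gives
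$$\Delta_0=(2\lambda b-b^2)\|\xi\|^2+\|S\|_F^2+O_p(\rho).$$
If $b>2\rho$, then $2\lambda b-b^2=2\tau b+b^2$. If $b=2\rho$, both expressions are $O(\rho)$. In either case $\Delta_0=(1+o_p(1))R_n$.

*Arbitrary first steps.* For any invariant $\hat f$, the vector $w=B^{1/2}\hat f-Sy$ is a function of $My$ and independent randomization. It is thus independent of $\zeta$. Since $B^{1/2}\tilde y=\zeta-w$, inequality (A1) gives $\Delta\ge\Delta_0-(\zeta'w^\circ)^2$. By independence and (A6),
$$\mathbb E(\zeta'w^\circ)^2\le\|\operatorname{var}\zeta\|\le\lambda^2t+9\rho^2=O(\rho)=o(R_n).$$
Under the prior, then, $\Delta\ge(1-o_p(1))R_n$ uniformly over invariant first steps.

*Restricting the prior to $\Theta$.* Fix $\gamma\in(0,1)$ with $\gamma^2>1-\eta$, and carry out the construction with $(\gamma\Phi,\gamma\tau)$ in place of $(\Phi,\tau)$. Assumption 1 still holds, and the value of (3) is at least $\gamma^2R_n$. By (A7), the resulting parameter lies in the original set $\Theta$ whenever $\|\xi\|\le1/\gamma$. This event has probability tending to one. The prior probability that the parameter lies in $\Theta$ and $\Delta\ge(1-\eta)R_n$ therefore tends to one, uniformly over invariant first steps. This proves (i). $\square$

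### Proof of Corollary 1

Write $L\xi_j=d_ju_j$ for the singular pairs with $d_j>0$. If $\|L-SN\|=b$, then $u_j'SN\xi_j\ge d_j-b$, while $\|N\xi_j\|\le d_j\sqrt{n/v_-}$. Hence
$$\|S'u_j\|^2\ge\frac{v_-}n(1-b/d_j)_+^2.$$
Summing over $j$ gives the lower bound.

For the upper bound, take $S=\sum_j(1-b/d_j)_+u_ju_j'LN^+$, where $N^+$ is the pseudoinverse. Since $LN^+N=L$ and $\|LN^+\|^2\le v_+/n$, we have $\|L-SN\|\le b$ and $\|S\|_F^2\le(v_+/n)\sum_j(1-b/d_j)_+^2$.

Setting $b=d_{k+1}$ in (4) gives $R_n\lesssim d_{k+1}+k/n$. Conversely, for any $b$, let $k$ be the number of $d_j$ that exceed $2b$. Then $d_{k+1}\le2b$, and the sum in (4) is at least $k/4$.

For the last claim, write $b=Dk^{-\alpha}$ with $k$ real. For $k\le q$, the sum in (4) equals
$$k\int_0^1(1-x^\alpha)^2\,dx+O(1)=\frac{2\alpha^2k}{(1+\alpha)(1+2\alpha)}+O(1).$$
Values $k>q$ cost at least order $q/n$ and are not optimal. The term $b^2$ is negligible at the optimum. Minimizing the other two terms over $k$ gives the formula. $\square$

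### Verification of Example 1

Here $B=(P-\mathbf 1\mathbf 1'/n)/n$, so $\|B\|\le1/n$. The bound on $\|\varphi_l\|^2$ follows from the number of observations per cube. The matrix $P$ dominates the projection on the worker indicators, and $\varphi_l\ge0$, so $\varphi_l'P\varphi_l\ge\|\varphi_l\|^2/T$. Therefore
$$\sum_l\varphi_l'B\varphi_l\ge\frac1{nT}\sum_l\|\varphi_l\|^2-O(1/k),$$
which is bounded away from zero for large $k$. $\square$

### Proof of Theorem 2

Let $\varepsilon$ be uniform on $\{-1,1\}^k$, and set
$$u=\sum_l\varepsilon_l\varphi_l,\qquad\delta=c_2k/n,\qquad f=\delta u,\qquad X\beta=Pu.$$
Since $k\le n^{d/(s+d)}$, we have $\delta\le c_2k^{-s/d}$. The bumps have disjoint supports, so the Hölder norm of $u$ is $O(k^{s/d})$. Thus $f\in\mathcal H(s)$ for a small constant $c_2\le1$. Also $\|X\beta\|^2\le\|u\|^2\le Cn$.

The matrix $F=B^{1/2}(\varphi_1,\dots,\varphi_k)$ satisfies $\|F\|^2\le C^2/k$. Hence $\theta=\|F\varepsilon\|^2$ has mean at least $c$ and variance at most $2\|F'F\|_F^2=O(1/k)$. Put
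$$\zeta=B^{1/2}y=(1+\delta)F\varepsilon+B^{1/2}e.$$
Since $n^{-1/2}=o(\delta)$,
$$\|\zeta\|^2-\theta-\operatorname{tr}B=(2\delta+\delta^2)\theta+O_p(n^{-1/2})\ge(2c-o_p(1))\delta.\tag{A8}$$

Let $e^*$ be an independent copy of $e$, and define $U=\delta u+Me+Pe^*$. The noise in $U$ is standard normal, $MU=My$, and $(\varepsilon,U)$ is independent of $B^{1/2}e$. For an invariant first step, $w=B^{1/2}\hat f$ is a function of $U$ and independent randomization. Lemma 2, applied to $F'w^\circ/\|F\|$, gives
$$\mathbb E(\zeta'w^\circ)^2\le(1+\delta)^2\frac{C^2}k(1+Cn\delta^2)+\frac Cn\le4C^3c_2\delta+o(\delta).$$
The last step uses $1/k=o(\delta)$, which follows from $k/\sqrt n\to\infty$.

Choose $c_2$ so that also $8C^3c_2/c\le0.05$. By Markov's inequality, $(\zeta'w^\circ)^2\le c\delta/2$ with probability at least $0.95-o(1)$. Combining this with (A1) and (A8), we obtain $\Delta\ge c\delta$ with probability at least $0.9$ for large $n$, uniformly over invariant first steps. This probability is an average over $\varepsilon$, so some sign vector attains it. $\square$

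### Proof of Theorem 3

*The second step.* Each firm $j\ge1$ has employment share $\omega=(m+2m')/n$, and $J\omega\in(1/2,3/4]$. The target is $V(\psi)$, where
$$V(\psi)=\omega\sum_j\psi_j^2-\Big(\omega\sum_j\psi_j\Big)^2\ge\omega(1-J\omega)\|\psi\|^2\ge\frac{3\|\psi\|^2}{16J}.\tag{A9}$$
For mover $l$ of firm $j$, let $D_{jl}$ be the adjusted wage at firm $j$ minus that at firm $0$. Least squares gives $\tilde\psi_j=\bar D_j$, the average over $l$. It follows that $\|B\|\le2\omega/m=O(1/n)$.

Stayer observations have $B_{ii}=0$. Mover observations have $B_{ii}=\omega(1-\omega)/m^2$, $M_{ii}=(1-1/m)/2$ and residuals $\pm(D_{jl}-\bar D_j)/2$. Therefore
$$\hat c_{\rm LO}=\frac{\omega(1-\omega)}m\sum_js_j^2,\qquad s_j^2=\frac1{m-1}\sum_l(D_{jl}-\bar D_j)^2.\tag{A10}$$
Subtracting a function of the inputs shifts all the $D_{jl}$ of a firm by the same amount. So (A10) does not depend on the first step or on the parameters. The $s_j^2$ are independent, with mean $2$ and variance $8/(m-1)$. Thus $\hat c_{\rm LO}=\operatorname{tr}B+O_p(n^{-1/2})$, and by (1),
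$$\tilde\theta-\theta=\Delta+O_p(n^{-1/2})\tag{A11}$$
uniformly over first steps and parameters.

*Part (i).* Let $k$ be the largest power of $2^d$ not exceeding $\min(J,n^{d/(s+d)})$. Then $k/n\asymp r_n$ and $k/\sqrt n\to\infty$. Each cube contains $J/k$ of the input levels $z_1,\dots,z_J$, and every bump vanishes at $z_0$. So $\|\varphi_l\|^2\le n/(2k)$.

At least a fraction $2^{-d}$ of the $z_j$ lie where a bump equals one. By (A9), $\sum_l\varphi_l'B\varphi_l\ge3\cdot2^{-d}/16$. Assumption 2 therefore holds.

In the proof of Theorem 2, $Pu$ equals $u$ on mover observations and $u(z_j)/2$ on the stayer observations of firm $j$. Hence $\max_i|x_i'\beta|\le1$. That proof gives $\Delta\ge c\delta$ with probability at least $0.95-o(1)$, and (A11) completes the argument.

*Part (ii).* If $g$ is a function of the inputs with $g(z_0)=0$, then
$$\|g\|^2=(m+m')\sum_jg(z_j)^2,\qquad\|Mg\|^2=\frac{m'}2\sum_jg(z_j)^2.$$
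For any basis of such functions, $M_{W,ii}\ge(1-1/m')/2\ge1/4$. Lemma 1 therefore applies.

The $J$ indicators give $a_J=0$. This proves the claim for the joint estimator, and the claim for the two-step estimator when $J\le n^{d/(s+d)}$. Otherwise, use piecewise polynomials of degree less than $s$ on $k\asymp n^{d/(s+d)}$ cubes, set to zero at $z_0$ and with redundant columns removed. This basis has dimension $O(k)$ and approximation error $O(k^{-s/d})$, so Lemma 1 gives $O(r_n)$.

*Part (iii).* Now $r_n=J/n$ and $m'\to\infty$. Take $k=J$ and $\delta=c_2J/n$. With uniform random signs, set $f=\delta\sum_j\varepsilon_j\varphi_j$ and $\psi_j=-\delta\varepsilon_j$, and set all worker effects to zero. Every observation then has mean zero, except that the $m'$ stayer observations of firm $j$ at $z_0$ have mean $-\delta\varepsilon_j$.

Lemma 2 thus applies with $U=y$, and hence to every first step. By Markov's inequality, with probability at least $0.9$,
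$$(\varepsilon'\tilde\psi)^2\le10(1+Jm'\delta^2)\|\tilde\psi\|^2.$$
Work on this event and take $h=\varepsilon$, so that $h'\psi/J=-\delta$. Suppose that the contrast has error less than $\delta/2$. Then $|\varepsilon'\tilde\psi|\ge J\delta/2$. Since $Jm'\delta^2\asymp n\delta^2\to\infty$, for large $n$
$$\frac{\|\tilde\psi\|^2}J\ge\frac{J\delta^2}{40(1+Jm'\delta^2)}\ge\frac1{41m'}.$$
By (A9), $V(\tilde\psi)\ge1/(220m')$.

By (A10), $\hat c_{\rm LO}\le2/m\le1/(500m')$ with probability tending to one. Also $\theta\le\delta^2=o(1/m')$. Consequently
$$\tilde\theta-\theta\ge\frac1{400m'}\ge\frac Jn.$$
With probability at least $0.9-o(1)$, one of the two errors is therefore at least $c_2J/(2n)$. Fixing a sign vector that attains this average proves the claim. $\square$
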